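# Multiple Responses Can Square the Sample Size of Linear Regression under the Column Matrix Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the sample size needed by the column matrix norm relaxation of Wasserstein *Distributionally Robust Optimization (DRO)* for *Multivariate Linear Regression (MLR)*, with bounded data and an arbitrary absolute transport norm. If the norm has type 2 constant $T$, then $O(T^2)$ samples give uniform convergence at a fixed accuracy for one response. For $K$ responses we prove that $O(T^2\min\{T^2+\log 2K,\ K\log 2K\})$ samples suffice, and we construct high-dimensional norms that require $\Omega(T^2\min\{T^2+\log 2K,\ K\})$. The bounds match when $K\ge T^2$, and otherwise differ by at most a factor of order $\log 2K$. We also give a noiseless example with $T^2=O(K)$ and about $K^2$ samples in which, with high probability, every solution of the relaxation has expected loss $\Omega(K)$, whatever the positive radius. The looser relaxation that fits each response separately achieves $O(\sqrt K)$ on the same data.**

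## I. INTRODUCTION

We ask how many more samples it takes to regress $K$ responses jointly than to regress one. The setting is the *Multivariate Linear Regression (MLR)* model
$$\mathbf y=\mathbf B'\mathbf x+\text{noise},$$
with predictors $\mathbf x\in\mathbb R^p$, responses $\mathbf y\in\mathbb R^K$, and loss $\|\mathbf y-\mathbf B'\mathbf x\|_1$.

Chen and Paschalidis [1] derived two relaxations of the Wasserstein *Distributionally Robust Optimization (DRO)* problem for this model, extending their single-response work [2]; see also [3, 4]. One fits the responses separately. The other is tighter and couples them through the *column matrix norm*. Both allow any transport norm that is invariant under sign changes of the coordinates. For both, [1] states an out-of-sample bound with no explicit dependence on $K$ or on the norm. The classical bound for one response carries one more factor, the type 2 constant $T$ of the norm. One might expect this factor, and perhaps a logarithm of $K$, to be enough for the coupled relaxation too.

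General tools for vector-valued prediction do not decide the matter. Vector contraction [5, 6] loses a factor $\sqrt K$ on the $\ell_1$ loss. The bounds in [7, 8] use the Lipschitz constant with respect to $\ell_\infty$, which here is $K$. Strong convexity gives logarithmic bounds for linear functionals of matrices with bounded mixed norms [9], but our loss is a sum of $K$ nonlinear terms that share one input. Lower bounds are known for general convex losses [10, 11] and for vector-valued linear predictors [12, 13]. They use losses designed to be hard, whereas our loss is fixed and separable.

In this paper we show that the expectation above is false, and we quantify the failure. Passing from one response to $K$ responses multiplies the classical sample size by at most
$$O\big(\min\{T^2+\log 2K,\ K\log 2K\}\big)$$
(Theorem III.2). For suitable norms, uniform convergence requires a factor $\Omega(\min\{T^2+\log 2K,\ K\})$ (Theorem IV.3). The sample size can therefore grow linearly in $K$ until it has been squared, after which the worst case grows only logarithmically. The same obstruction affects the solutions of the coupled relaxation, at every positive radius (Theorem IV.4).

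The main new ingredient is the construction. We split a binary pattern into two random shares, as in a one-time pad [14], and use the shares to define a random norm, in the tradition of [15]. The norm has a small type constant because each share alone is random. The absolute value in the loss recombines the shares and recovers the pattern. We know of no earlier lower bound of this kind for the $\ell_1$ loss. The norm has dimension exponential in $T^2$, and the lower bound is a worst-case statement over transport norms.

Section II recalls the relaxations and proves two facts about absolute norms. Section III contains the upper bound, Section IV the lower bounds, and Section V our conclusions.

**Notational conventions:** Vectors and matrices are bold, a prime denotes the transpose, and $[m]=\{1,\dots,m\}$. Absolute values, powers, maxima and inequalities of vectors are taken coordinatewise. A norm is *absolute* if $\|\mathbf z\|=\||\mathbf z|\|$. Such a norm is monotone in $|\mathbf z|$, and its dual $\|\cdot\|_*$ is absolute. The variables $\sigma_i,\sigma_{ik},\eta_i$ are independent uniform signs. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

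## II. FORMULATION

### A. The Two Relaxations

Fix an absolute norm on $\mathbb R^{p+K}$. Write $\mathbf z=(\mathbf x,\mathbf y)$ and $\tilde{\mathbf B}=(-\mathbf B',\mathbf I_K)$, and let $\mathbf b_k$ be the $k$-th row of $\tilde{\mathbf B}$. Given i.i.d. samples $\mathbf z_1,\dots,\mathbf z_N$, the expected loss and the training loss are
$$F(\mathbf B)\triangleq\mathbb E\|\tilde{\mathbf B}\mathbf z\|_1,\qquad F_N(\mathbf B)\triangleq\frac1N\sum_{i=1}^N\|\tilde{\mathbf B}\mathbf z_i\|_1 .$$
The column matrix norm of a matrix $\mathbf A$ with rows $\mathbf a_1,\dots,\mathbf a_K$ is
$$\|\mathbf A\|_*\triangleq\Big\|\sum_{k=1}^K|\mathbf a_k|\Big\|_* .$$
It satisfies $\|\mathbf A\mathbf z\|_1\le\|\mathbf A\|_*\|\mathbf z\|$ and $\|\mathbf A\|_*\le\sum_k\|\mathbf a_k\|_*$. For a Wasserstein radius $\epsilon>0$, the relaxations in [1] are
$$\inf_{\mathbf B}\ F_N(\mathbf B)+\epsilon\sum_{k=1}^K\|\mathbf b_k\|_*, \tag{1}$$
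$$\inf_{\mathbf B}\ F_N(\mathbf B)+\epsilon\|\tilde{\mathbf B}\|_* . \tag{2}$$
They are called DRO-Decomp and DRO-MLR there. Both objectives bound the worst-case expected loss from above, and (2) gives the smaller bound.

### B. The Type Constant

**Definition 1** (Type 2 Constant)**.** *The type 2 constant of a norm is the least $T$ such that all finite sequences of vectors satisfy*
$$\mathbb E\Big\|\sum_i\sigma_i\mathbf z_i\Big\|\le T\Big(\sum_i\|\mathbf z_i\|^2\Big)^{1/2}.$$

Always $T\ge1$. We have $T=1$ for $\ell_2$ and $T\le\sqrt{2\log 2n}$ for $\ell_\infty^n$. The constant of a maximum of seminorms is at most the sum of their constants. Norms that are equivalent within a factor $\lambda$ have constants within a factor $\lambda$. For an absolute norm, Khintchine's inequality $(\sum_i\mathbf z_i^2)^{1/2}\le\sqrt2\,\mathbb E|\sum_i\sigma_i\mathbf z_i|$ gives
$$\Big\|\Big(\sum_i\mathbf z_i^2\Big)^{1/2}\Big\|\le\sqrt2\,T\Big(\sum_i\|\mathbf z_i\|^2\Big)^{1/2}. \tag{3}$$

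The first lemma is a quantitative form of the classical fact that a Banach lattice of nontrivial type has finite concavity [16, Section 1.f]. We write $\mathbf s_{\mathcal S}$ for $\mathbf s$ with the coordinates outside $\mathcal S$ set to zero.

**Lemma II.1.** *Let the norm be absolute, let $m=\lceil4T^2\rceil$, and let $h\ge1$ be an integer. If a random set $\mathcal S$ contains each coordinate with probability at most $2^{-mh-1}$, then every fixed $\mathbf s\ge\mathbf 0$ satisfies $\mathbb E\|\mathbf s_{\mathcal S}\|\le2^{1-h}\|\mathbf s\|$.*

*Proof.* Let $\mathbf u_{\boldsymbol\omega}$, $\boldsymbol\omega\in\{\pm1\}^m$, be nonnegative vectors with disjoint supports and sum $\mathbf u$. Put $\mathbf z_i=\sum_{\boldsymbol\omega}\omega_i\mathbf u_{\boldsymbol\omega}$. Then $|\mathbf z_i|=\mathbf u$ and $|\sum_{i=1}^m\sigma_i\mathbf z_i|\ge m\mathbf u_{\boldsymbol\sigma}$. So the average norm of the $2^m$ pieces is at most $T\|\mathbf u\|/\sqrt m\le\|\mathbf u\|/2$. Iterating, $J=2^{mh}$ disjoint pieces of $\mathbf s$ have average norm at most $2^{-h}\|\mathbf s\|$.

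Take independent copies $\mathcal S_1,\dots,\mathcal S_J$ of $\mathcal S$. Let $\mathcal D_a$ be the part of $\mathcal S_a$ that lies in no other copy. The sets $\mathcal D_a$ are disjoint, and a union bound gives $\mathbb E[\mathbf s_{\mathcal D_a}\mid\mathcal S_a]\ge\mathbf s_{\mathcal S_a}/2$. By Jensen's inequality,
$$\mathbb E\|\mathbf s_{\mathcal S}\|\le\frac2J\sum_{a=1}^J\mathbb E\|\mathbf s_{\mathcal D_a}\|\le2^{1-h}\|\mathbf s\|.\qquad\square$$

The second lemma concerns the dual of the column matrix norm. Its proof is a discrete analogue of the Maurey–Pisier argument for Gaussian concentration [17].

**Lemma II.2.** *For an absolute norm, the norm $(\mathbf x_1,\dots,\mathbf x_K)\mapsto\|\max_k|\mathbf x_k|\|$ has type 2 constant at most $T(2+6\sqrt{\log 2K})$.*

*Proof.* Take vectors $\mathbf x_{ik}$, put $\bar{\mathbf x}_i=\max_k|\mathbf x_{ik}|$, and normalize so that $\sum_i\|\bar{\mathbf x}_i\|^2=1$. Split $\mathbf g_k=\sum_i\sigma_i\mathbf x_{ik}$ as $\mathbf g_k^++\mathbf g_k^-$, according to the sign of $\eta_i$. Let $\mathbf w=\max_k|\mathbf g_k^+-\mathbf g_k^-|$.

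For each coordinate $j$, let $k(j)$ be the first index maximizing $|g^+_{kj}|$, and put $f_j=g^-_{k(j),j}$. Then
$$\max_k|\mathbf g_k|\le2\max_k|\mathbf g_k^+|+\mathbf w\le2|\mathbf f|+3\mathbf w .$$
For fixed $\boldsymbol\sigma$, the sub-Gaussian maximal inequality gives $\mathbb E_{\boldsymbol\eta}\mathbf w\le\sqrt{2\log 2K}\,(\sum_i\bar{\mathbf x}_i^2)^{1/2}$. Average the display over $\boldsymbol\eta$, then take norms and use (3):
$$\big\|\max_k|\mathbf g_k|\big\|\le2\,\mathbb E_{\boldsymbol\eta}\|\mathbf f\|+6T\sqrt{\log 2K}.$$
Condition on $\boldsymbol\eta$ and on the $\sigma_i$ with $\eta_i=1$. Then $\mathbf f$ is a random signed sum of fixed vectors dominated by the $\bar{\mathbf x}_i$. Hence $\mathbb E\|\mathbf f\|\le T$. $\square$

## III. PREDICTIVE PERFORMANCE

We now bound the out-of-sample loss for every absolute norm. The only condition on the distribution is the one used in [1].

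**Assumption A.** *$\|\mathbf z\|\le R$ almost surely.*

For a class $\mathcal H$ of functions with values in $[0,R]$, let
$$\mathcal R_N(\mathcal H)\triangleq\mathbb E_{\boldsymbol\sigma}\sup_{h\in\mathcal H}\frac1N\sum_{i=1}^N\sigma_ih(\mathbf z_i).$$
We use three standard facts.

1) With probability at least $1-\delta$, the mean of every $h\in\mathcal H$ exceeds its sample mean by at most $2\,\mathbb E\mathcal R_N(\mathcal H)+R\sqrt{\log(1/\delta)/(2N)}$ [18].

2) *Contraction with an offset* [19]. For any bounded set of vectors $\mathbf a$ and bounded function $\psi$,
$$\mathbb E\sup_{\mathbf a}\Big[\sum_i\sigma_i|\mathbf a'\mathbf z_i|-\psi(\mathbf a)\Big]\le\mathbb E\sup_{\mathbf a}\Big[\sum_i\sigma_i\mathbf a'\mathbf z_i-\psi(\mathbf a)\Big].$$

3) *Vector contraction* [5], applied to the $\sqrt K$-Lipschitz function $\|\cdot\|_1$. For any bounded set of matrices with $K$ rows,
$$\mathbb E\sup_{\mathbf A}\sum_i\sigma_i\|\mathbf A\mathbf z_i\|_1\le\sqrt{2K}\ \mathbb E\sup_{\mathbf A}\sum_{i,k}\sigma_{ik}\mathbf a_k'\mathbf z_i .$$

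Facts 1 and 2 give the classical bound for the class $\{|\mathbf a'\mathbf z|:\|\mathbf a\|_*\le1\}$. Apply it to each row and use homogeneity. With probability at least $1-\delta$, all $\mathbf B$ satisfy
$$F(\mathbf B)\le F_N(\mathbf B)+\frac{R\big(2T+\sqrt{\log(1/\delta)}\big)}{\sqrt N}\sum_{k=1}^K\|\mathbf b_k\|_* . \tag{4}$$

The class relevant to (2) is $\mathcal H=\{\mathbf z\mapsto\|\mathbf A\mathbf z\|_1:\|\mathbf A\|_*\le1\}$. To treat it, we apply contraction to one row at a time and pass to couplings, in the spirit of Fernique [20].

**Lemma III.1.** *For an absolute norm, under Assumption A,*
$$\mathcal R_N(\mathcal H)\le CRT\sqrt{\frac{\min\{T^2+\log 2K,\ K\log 2K\}}{N}} .$$

*Proof.* By Fact 3 and Lemma II.2, applied conditionally to $\mathbf x_{ik}=\sigma_{ik}\mathbf z_i$,
$$N\mathcal R_N(\mathcal H)\le\sqrt{2K}\ \mathbb E\Big\|\max_k\Big|\sum_i\sigma_{ik}\mathbf z_i\Big|\Big\|\le CRT\sqrt{NK\log 2K}.$$

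For the other bound, let $\mathbf A(\boldsymbol\sigma)$ attain the supremum in $\mathcal R_N(\mathcal H)$, and write $\mathbf g(\boldsymbol\tau)=\sum_i\tau_i\mathbf z_i$. Each row $\mathbf a_k=\mathbf a_k(\boldsymbol\sigma)$ takes finitely many values. By linear programming duality, the maximum of $\mathbb E[\mathbf a_k'\mathbf g(\boldsymbol\tau)]$ over couplings of $\mathbf a_k$ with a uniform $\boldsymbol\tau\in\{\pm1\}^N$ equals
$$\min_\psi\Big\{\mathbb E\psi(\mathbf a_k)+\mathbb E\max_{\mathbf a}\big[\mathbf a'\mathbf g(\boldsymbol\tau)-\psi(\mathbf a)\big]\Big\},$$
where $\mathbf a$ ranges over those values. By Fact 2, this is at least $\mathbb E\sum_i\sigma_i|\mathbf a_k'\mathbf z_i|$.

Given $\mathbf A(\boldsymbol\sigma)$, draw $\boldsymbol\tau_k$ from an optimal coupling for each $k$, and put $\mathbf w=\max_k|\mathbf g(\boldsymbol\tau_k)|$. Then
$$N\mathcal R_N(\mathcal H)\le\sum_k\mathbb E[\mathbf a_k'\mathbf g(\boldsymbol\tau_k)]\le\mathbb E\Big[\Big(\sum_k|\mathbf a_k|\Big)'\mathbf w\Big]\le\mathbb E\|\mathbf w\|.$$

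The $\boldsymbol\tau_k$ may be dependent, but each is uniform. With $\mathbf s=(\sum_i\mathbf z_i^2)^{1/2}$, Hoeffding's inequality gives $\mathbb P(w_j>\lambda s_j)\le2Ke^{-\lambda^2/2}$. Let $m=\lceil4T^2\rceil$ and
$$\lambda_h=\sqrt{2\log(4K2^{mh})}\le h\lambda_1,\qquad\mathcal S_h=\{j:w_j>\lambda_hs_j\}.$$
Lemma II.1 applies to $\mathcal S_h$, and $\mathbf w\le\lambda_1\mathbf s+\sum_{h\ge1}\lambda_{h+1}\mathbf s_{\mathcal S_h}$. Therefore
$$\mathbb E\|\mathbf w\|\le\lambda_1\Big(1+\sum_{h\ge1}(h+1)2^{1-h}\Big)\|\mathbf s\|=7\lambda_1\|\mathbf s\|.$$
Finally, $\lambda_1^2\le C(T^2+\log 2K)$, and $\|\mathbf s\|\le RT\sqrt{2N}$ by (3). $\square$

Fact 1 and homogeneity now give the upper bound.

**Theorem III.2.** *Let the norm be absolute, with type 2 constant $T$, and let $0<\delta<1$. Under Assumption A, with probability at least $1-\delta$, every $\mathbf B$ satisfies*
$$F(\mathbf B)\le F_N(\mathbf B)+\frac{R\|\tilde{\mathbf B}\|_*}{\sqrt N}\Big(CT\sqrt{\min\{T^2+\log 2K,\ K\log 2K\}}+\sqrt{\log(1/\delta)}\Big).$$

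**Remark 3.1:** By Lemma II.2, linear functionals of $\tilde{\mathbf B}$ have complexity of order at most $T\sqrt{\log(2K)/N}$. Any larger term must come from the absolute values in the loss. The next section shows that they do produce one.

## IV. LOWER BOUNDS

### A. A Random Norm

Fix integers $d\ge2$ and $1\le L\le d$. Let $\mathcal Q=\{\pm1\}^d$ and $n=L^22^d$. Index the coordinates of $\mathbb R^n$ by pairs $(s,\boldsymbol\omega)\in[L]^2\times\mathcal Q$. A *word* $\mathbf c$ selects one symbol $\mathbf c_s\in\mathcal Q$ for each $s\in[L]^2$. For a word $\mathbf c$ and a family $\mathcal C$ of words, define
$$\|\mathbf x\|_{\mathbf c}\triangleq\frac1L\sum_{s\in[L]^2}|x_{s,\mathbf c_s}|,\qquad\|\mathbf x\|_{\mathcal C}\triangleq\max\Big\{\|\mathbf x\|_\infty,\ \max_{\mathbf c\in\mathcal C}\|\mathbf x\|_{\mathbf c}\Big\}.$$
The latter is an absolute norm. For $2^{Ld}$ words, a direct union bound gives a type constant of order $\sqrt{Ld}$. Random words do much better.

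**Lemma IV.1.** *Let $\mathcal C$ consist of $W=2^{Ld}$ independent uniform words. With probability at least $3/4$, the norm $\|\cdot\|_{\mathcal C}$ has type 2 constant at most $C\sqrt d$.*

*Proof.* We first specify the event. Let $\mathcal G$ be the set of $n\times n$ matrices with entries in $[-1,1]\cap n^{-2}\mathbb Z$. For $\bar{\mathbf U}\in\mathcal G$, put $\bar{\mathbf g}=\bar{\mathbf U}\boldsymbol\gamma$ with $\boldsymbol\gamma$ standard Gaussian, and let $\bar v_j=\mathbb E\bar g_j^2$. Define
$$M(\mathbf c)=\prod_{s}\cosh\big(\sqrt d\,\bar g_{s,\mathbf c_s}\big)\exp\big(-d\,\bar v_{s,\mathbf c_s}/2\big),$$
and let $Z$ be the average of $M(\mathbf c)$ over all possible words. This average factors over $s$, and each factor has expectation one. Jensen's inequality, applied to each factor, gives $\mathbb E\log Z\le0$.

The quantity $\rho(\mathbf c)=\mathbb E[M(\mathbf c)/Z]$ has average one over all words. Call $\mathbf c$ *heavy* for $\bar{\mathbf U}$ if $\rho(\mathbf c)>W$, and *light* otherwise. A uniform word is heavy with probability at most $1/W$. So $\mathcal C$ has $n^4$ or more heavy words with probability at most $1/(n^4)!$. Since $n\ge4$,
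$$(n^4)!\ge2^{n^4}\ge4(2n^2+1)^{n^2}=4|\mathcal G|.$$
With probability at least $3/4$, therefore, $\mathcal C$ has fewer than $n^4$ heavy words for every $\bar{\mathbf U}\in\mathcal G$. Fix such a family.

Take vectors with $\sum_i\|\mathbf x_i\|_{\mathcal C}^2=1$, and let $\mathbf g=\sum_i\xi_i\mathbf x_i$ with independent standard Gaussian $\xi_i$. Since $\mathbb E\|\sum_i\sigma_i\mathbf x_i\|_{\mathcal C}\le\sqrt{\pi/2}\,\mathbb E\|\mathbf g\|_{\mathcal C}$, it suffices to bound $\mathbb E\|\mathbf g\|_{\mathcal C}$. The variances $v_j=\mathbb Eg_j^2$ are at most one, and for $\mathbf c\in\mathcal C$,
$$\sum_sv_{s,\mathbf c_s}\le L\sum_i\|\mathbf x_i\|_\infty\|\mathbf x_i\|_{\mathbf c}\le L. \tag{5}$$

Represent the law of $\mathbf g$ as $\mathbf U\boldsymbol\gamma$ with $\mathbf U\in\mathbb R^{n\times n}$. Round the entries of $\mathbf U$ toward zero to get $\bar{\mathbf U}\in\mathcal G$. Then $\bar v_j\le v_j$ and $\mathbb E\|\mathbf g-\bar{\mathbf g}\|_1\le1$. We treat the light and the heavy words of $\mathcal C$ separately, omitting either kind if it is absent.

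For the light words, Jensen's inequality gives
$$\mathbb E\max_{\text{light}}\log M(\mathbf c)\le\mathbb E\log Z+\log\sum_{\text{light}}\rho(\mathbf c)\le2\log W=2Ld\log2 .$$
By (5) and the inequality $\log\cosh t\ge|t|-\log2$,
$$\log M(\mathbf c)\ge L\sqrt d\,\|\bar{\mathbf g}\|_{\mathbf c}-L^2\log2-Ld/2 .$$
As $L\le d$, it follows that $\mathbb E\max_{\text{light}}\|\mathbf g\|_{\mathbf c}\le3\sqrt d+1$.

For a heavy word, (5) and the Cauchy–Schwarz inequality give $\mathbb E\|\mathbf g\|_{\mathbf c}\le\sqrt L$. Moreover, $\|\mathbf g\|_{\mathbf c}$ is a 1-Lipschitz function of $(\xi_i)$. Gaussian concentration yields
$$\mathbb E\max_{\text{heavy}}\|\mathbf g\|_{\mathbf c}\le\sqrt L+\sqrt{8\log n}.$$
Lastly, $\mathbb E\|\mathbf g\|_\infty\le\sqrt{2\log 2n}$. Since $\log n\le2d$, the three bounds sum to at most $C\sqrt d$. $\square$

### B. The Uniform Deviation

We now encode patterns in the words. Write $s=(b,k)$, where $b$ is a *group* and $k$ is a response. A *pattern* is an array $\boldsymbol\theta=(\boldsymbol\theta_1,\dots,\boldsymbol\theta_L)\in\mathcal Q^L$. For each pattern, independently draw a uniform word $\mathbf c^1(\boldsymbol\theta)$, and define a second word by
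$$\mathbf c^2(\boldsymbol\theta)_{b,k}=\mathbf c^1(\boldsymbol\theta)_{b,k}\odot\boldsymbol\theta_b,$$
where $\odot$ is the coordinatewise product.

Each of the two resulting families $\mathcal C^1,\mathcal C^2$ consists of $2^{Ld}$ independent uniform words. We may therefore fix a draw for which both satisfy the conclusion of Lemma IV.1. Give $\mathbb R^{2n}$ the norm
$$\|(\mathbf x^1,\mathbf x^2)\|_\circ\triangleq\max\{\|\mathbf x^1\|_{\mathcal C^1},\|\mathbf x^2\|_{\mathcal C^2}\}.$$
It is absolute, and its type 2 constant is at most $C\sqrt d$.

For $(b,i)\in[L]\times[d]$, define the *probe* $\mathbf q_{b,i}\in\mathbb R^{2n}$ as follows. In both copies of $\mathbb R^n$, its entry at $((b,k),\boldsymbol\omega)$ is $\omega_i$, for all $k$ and $\boldsymbol\omega$. Its entries in the other groups are zero.

Let $\mathbf B^{\boldsymbol\theta}$ be the $2n\times L$ matrix whose $k$-th column has the value $1/(2L)$ at coordinate $((b,k),\mathbf c^e(\boldsymbol\theta)_{b,k})$ of copy $e$, for all $b\in[L]$ and $e\in\{1,2\}$. Its other entries are zero.

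**Lemma IV.2.** *With respect to $\|\cdot\|_\circ$, every probe has norm one, $\|(\mathbf B^{\boldsymbol\theta})'\|_*\le1$, and*
$$\|(\mathbf B^{\boldsymbol\theta})'\mathbf q_{b,i}\|_1=(1+\theta_{b,i})/2 .$$

*Proof.* In either copy, every word selects exactly $L$ nonzero entries of a probe, each of modulus one. This proves the first claim. If $\mathbf v$ is the sum of the columns of $\mathbf B^{\boldsymbol\theta}$, then
$$\mathbf v'|\mathbf x|=\tfrac12\big(\|\mathbf x^1\|_{\mathbf c^1(\boldsymbol\theta)}+\|\mathbf x^2\|_{\mathbf c^2(\boldsymbol\theta)}\big)\le\|\mathbf x\|_\circ,$$
which proves the second. Each of the $L$ entries of $(\mathbf B^{\boldsymbol\theta})'\mathbf q_{b,i}$ equals $\pm(1+\theta_{b,i})/(2L)$, which proves the third. $\square$

**Theorem IV.3.** *For all integers $d\ge2$ and $K\ge1$, there are a dimension $p$, an absolute norm on $\mathbb R^{p+K}$ with $T\le C\sqrt d$, a distribution satisfying Assumption A with $R=1$, and a number $\bar B>0$, such that for every $N\ge1$,*
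$$\mathbb E\sup_{\|\tilde{\mathbf B}\|_*\le\bar B}\big[F(\mathbf B)-F_N(\mathbf B)\big]\ge c\,\bar B\min\Bigg\{1,\sqrt{\frac{d\min\{d+\log 2K,\ K\}}{N}}\Bigg\}.$$

*Proof.* Say that $D$ unit vectors are *shattered* if $\mathbf x\mapsto\|\mathbf B'\mathbf x\|_1$ realizes every $\{0,1\}$-valued function on them, using matrices with at most $K$ columns and $\|\mathbf B'\|_*\le1$. Lemma IV.2 with $L=\min\{d,K\}$ shatters $D=d\min\{d,K\}$ vectors.

When $K>d$, a simpler norm shatters $D=dt$ vectors, where $t=\lfloor\log_2K\rfloor$. Index the coordinates by $(b,\boldsymbol\omega)\in[d]\times\{\pm1\}^t$, and put
$$\|\mathbf x\|=\sum_{b=1}^d\Big(2^{-t}\sum_{\boldsymbol\omega}x_{b,\boldsymbol\omega}^2\Big)^{1/2}.$$
This is within a factor $\sqrt d$ of a Euclidean norm, so $T\le\sqrt d$. Let vector $(b,i)$ have entries $\omega_i$ in block $b$ and zeros elsewhere. Given sets $\mathcal I_b\subseteq[t]$, assign coordinate $(b,\boldsymbol\omega)$, with coefficient $2^{-t}$, to a response determined injectively by the restriction of $\boldsymbol\omega$ to $\mathcal I_b$. The column matrix norm is at most one, by the Cauchy–Schwarz inequality. The loss at vector $(b,i)$ is one if $i\in\mathcal I_b$, and zero otherwise.

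The better of the two constructions has $D\ge2$ and $D\ge c\,d\min\{d+\log 2K,K\}$. Use the norm $\max\{\|\mathbf x\|,\|\mathbf y\|_2\}$, for which $\|\tilde{\mathbf B}\|_*=\|\mathbf B'\|_*+\sqrt K$. Let $\mathbf x$ be uniform on the shattered vectors, let $\mathbf y=\mathbf 0$, and set $\bar B=2\sqrt K$. Scaling the matrices by $\sqrt K$ shows that the supremum is at least $\bar B/2$ times the total variation distance between the true and empirical distributions.

The expectation of this distance is $D\,\mathbb E|Y|/(2N)$, where $Y$ is a centered binomial variable with parameters $N$ and $1/D$. Its variance $\nu$ is at least $N/(2D)$, and $\mathbb EY^4\le\nu+3\nu^2$. By Hölder's inequality,
$$\mathbb E|Y|\ge\frac{\nu^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac12\min\{\nu,\sqrt\nu\}.$$
The expected distance is thus at least $c\min\{1,\sqrt{D/N}\}$. $\square$

**Remark 4.1:** Consider all absolute norms with $T^2\le Cd$, and a small target deviation $\alpha R\bar B$. When $K\ge d$, Theorems III.2 and IV.3 show that the worst-case sample size is $\Theta(d(d+\log K)/\alpha^2)$, against $\Theta(d/\alpha^2)$ for one response. When $K<d$, it lies between $c\,dK/\alpha^2$ and $C\,dK\log(2K)/\alpha^2$.

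### C. The Solutions of the Relaxations

A large uniform deviation does not by itself make an estimator fail. We now arrange for (2) to select a bad matrix at every radius. A small perturbation breaks ties in favor of that matrix, as in [10].

**Theorem IV.4.** *Let $2\le K\le d$ be integers and $N=(K-1)d$. There are an absolute norm with $T\le C\sqrt d$ and a distribution satisfying Assumption A with $R=2$, such that $\mathbf y=(\mathbf B^*)'\mathbf x$ almost surely and*
$$\|\tilde{\mathbf B}^*\|_*\le\sum_k\|\mathbf b_k^*\|_*\le3K.$$
*Moreover, with probability at least $1-C/d$ over $N$ samples:*

1) *For every $\epsilon>0$, every solution $\hat{\mathbf B}$ of (2) has $F(\hat{\mathbf B})\ge(K-1)/12$. If $\epsilon<2/3$, it also has $F_N(\hat{\mathbf B})=0$.*

2) *For a suitable deterministic $\epsilon$, every solution $\hat{\mathbf B}$ of (1) has $F(\hat{\mathbf B})\le C\sqrt K$.*

*Proof.* **The norm.** Let $L=K-1$. A *label* is either $0$ or a probe index $(b,i)$. A *tag* is a label together with a number in $[N^3]$. The predictor is $\mathbf x=(\mathbf q,\mathbf u,\mathbf h)$, where $\mathbf q\in\mathbb R^{2n}$, $\mathbf u$ is indexed by the tags, and $\mathbf h\in\mathbb R^K$.

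For a set $\mathcal S$ of $N$ tags, let $\boldsymbol\theta(\mathcal S)$ equal $-1$ at the probe indices that occur in $\mathcal S$, and $+1$ elsewhere. Define a matrix $\mathbf B_{\mathcal S}$ as follows. Its first $L$ columns equal $L\mathbf B^{\boldsymbol\theta(\mathcal S)}$ on the $\mathbf q$ block. Its last column equals $1/N$ on the tags in $\mathcal S$. All other entries vanish. Let $\mathbf v_{\mathcal S}$ be the sum of its columns, and put
$$\|\mathbf x\|_\diamond=\max\{\|\mathbf q\|_\circ,\|\mathbf u\|_\infty,\|\mathbf h\|_\infty\},\qquad\|\mathbf x\|=\max\Big\{\tfrac12\|\mathbf x\|_\diamond,\ \max_{\mathcal S}\tfrac1L\mathbf v_{\mathcal S}'|\mathbf x|\Big\}.$$

The transport norm is $\max\{\|\mathbf x\|,\|\mathbf y\|_\infty\}$, so that $\|\tilde{\mathbf B}\|_*=\|\mathbf B'\|_*+K$. By Lemma IV.2, $\frac12\|\mathbf x\|_\diamond\le\|\mathbf x\|\le2\|\mathbf x\|_\diamond$. The $\ell_\infty$ blocks just added have dimension polynomial in $d$. Hence $T\le C\sqrt d$.

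**The distribution.** There are two kinds of samples.

- With probability $3/4$, the label is $0$. Draw a uniform $\boldsymbol\zeta\in\{\pm1\}^L$. For each $k\le L$, set $y_k=\zeta_k$, and set every entry of $\mathbf q$ with response index $k$ to $\zeta_k/L$.
- With probability $1/4$, the label is a uniform probe index $(b,i)$. Set $\mathbf q=\mathbf q_{b,i}$ and $y_1=\dots=y_L=0$.

In both cases, complete the label to a tag with an independent uniform number, and let $\mathbf u$ be the unit vector of that tag. Set $y_K=1/N$ and $\mathbf h=\mathbf y$. Then $\|\mathbf z\|\le2$. The matrix $\mathbf B^*$ that reads off $\mathbf h$ has zero loss and satisfies $\|\mathbf b_k^*\|_*\le3$.

**Part 2.** Take $\delta=1/d$ in (4), and let $\epsilon\le C/\sqrt K$ be the coefficient of $\sum_k\|\mathbf b_k\|_*$ there. On the event (4), the expected loss of a solution of (1) is at most its objective value. Comparison with $\mathbf B^*$ bounds this value by $3K\epsilon\le C\sqrt K$.

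**A typical sample.** With probability at least $1-C/d$, the following hold.

(a) The $N$ tags are distinct.

(b) Each group $b$ receives at most $d/3$ probe samples.

(c) Over the samples with label $0$, all sums $\sum\zeta_k$ and $\sum\zeta_k\zeta_l$ with $k\ne l$ have modulus at most $N/6$.

Indeed, (a) fails with probability at most $1/N$. The counts in (b) are binomial with mean $d/4$. By the Chernoff and Hoeffding inequalities, (b) or (c) fails with probability at most $Cd^2e^{-cd}$.

Let $\mathcal S$ now be the set of observed tags, and let $r$ be the fraction of samples with label $0$. By (b), $r\ge2/3$. The matrix $\mathbf B_{\mathcal S}$ fits the samples with label $0$ by construction, and the observed probes by Lemma IV.2. Thus, with $\beta=r+1/(NL)$,
$$F_N(\lambda\mathbf B_{\mathcal S})=(1-\lambda)F_N(\mathbf 0)=(1-\lambda)\beta L,\qquad0\le\lambda\le1. \tag{6}$$

**A dual certificate.** Let $G_{jk}$ be the sample mean of $x_j\operatorname{sgn}(y_k)$, with $\operatorname{sgn}(0)=0$, and let $g_j=\max_k|G_{jk}|$. If $j$ is a coordinate of $\mathbf q$ with response index $k$, then (b) and (c) give
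$$G_{jk}=\frac rL,\qquad|G_{jl}|\le\frac1{6L}+\frac1{3L}<\frac rL\quad(l\ne k). \tag{7}$$
So $\mathbf g$ equals $r/L$ on the $\mathbf q$ block. It equals $1/N$ on the tags in $\mathcal S$, vanishes on the other tags, and is at most one on the $\mathbf h$ block. Hence, for every set $\mathcal S'$ of $N$ tags,
$$\tfrac12\|\mathbf g\|_\diamond\le\tfrac12<r,\qquad\tfrac1L\mathbf v_{\mathcal S'}'\mathbf g=r+\frac{|\mathcal S\cap\mathcal S'|}{N^2L}.$$

The dual unit ball is the convex hull of half the dual ball of $\|\cdot\|_\diamond$ and the boxes $\{\mathbf v:|\mathbf v|\le\mathbf v_{\mathcal S'}/L\}$. Also, $\mathbf g$ is positive on the support of $\mathbf v_{\mathcal S}$. It follows that $\|\mathbf g\|=\beta$, and that $\mathbf v_{\mathcal S}/L$ is the only point of the dual ball with $\mathbf g'\mathbf v=\beta$. In particular, $\|\mathbf B_{\mathcal S}'\|_*=L$.

For any $\mathbf B$, put $v_j=\sum_k|B_{jk}|$. Then
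$$F_N(\mathbf B)\ge\beta L-\sum_{j,k}G_{jk}B_{jk}\ge\beta L-\mathbf g'\mathbf v\ge\beta\big(L-\|\mathbf B'\|_*\big). \tag{8}$$

**Part 1.** Let $\hat{\mathbf B}$ solve (2), and set $\lambda=\|\hat{\mathbf B}'\|_*/L$. If $\lambda>1$, then $\mathbf B_{\mathcal S}$ has a strictly smaller objective, so $\lambda\le1$. The matrix $\lambda\mathbf B_{\mathcal S}$ has the same penalty as $\hat{\mathbf B}$. By (6), equality must then hold throughout (8).

Equality in the last step gives $\mathbf v=\lambda\mathbf v_{\mathcal S}$. Thus $\hat{\mathbf B}$ uses neither $\mathbf h$ nor any unobserved tag. Equality in the middle step, together with (7), shows that $\hat{\mathbf B}$ agrees with $\lambda\mathbf B_{\mathcal S}$ on the $\mathbf q$ block.

Given its label, a fresh sample has an unobserved tag with probability at least $1/2$. In that case its loss is at least $(1-\lambda)L$ if the label is $0$, and at least $\lambda L$ if the label is an unobserved probe index. By (b), at least two thirds of the probes are unobserved. Therefore
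$$F(\hat{\mathbf B})\ge\frac L2\Big(\frac34(1-\lambda)+\frac16\lambda\Big)\ge\frac L{12}.$$
Finally, the objective at $\lambda\mathbf B_{\mathcal S}$ is $(1-\lambda)\beta L+\epsilon(\lambda L+K)$. If $\epsilon<2/3$, then $\epsilon<\beta$, which forces $\lambda=1$ and $F_N(\hat{\mathbf B})=0$. $\square$

**Remark 4.2:** Take $K=d$ and $\epsilon<2/3$. Comparison with $\mathbf B^*$ shows that the column matrix norm of every solution of (2) is at most $3K$. Theorem III.3 of [1] would then bound the expected loss by $O(1)$. Multiplying its deviation terms by $T$ would give $O(\sqrt K)$. The actual loss is $\Omega(K)$. So that theorem does not hold for general absolute norms, even with the classical factor inserted.

**Remark 4.3:** For $K=d$, the sample size in Theorem IV.4 is the largest possible up to a constant. Suppose a noiseless model has $T^2=O(K)$, $R=O(1)$ and $\|\tilde{\mathbf B}^*\|_*=O(K)$. Choose $\epsilon$ in (2) to be the coefficient of $\|\tilde{\mathbf B}\|_*$ in Theorem III.2. At any fixed confidence, every solution then has expected loss $O(K^2/\sqrt N)$, which is $o(K)$ once $N/K^2\to\infty$.

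## V. CONCLUSIONS

We bounded the statistical cost of coupling $K$ responses through the column matrix norm, for bounded data and every absolute transport norm. When $K\ge T^2$, the worst-case sample size for uniform convergence at a fixed accuracy has order $T^2(T^2+\log 2K)$. The quadratic term also affects the solutions of the relaxation, and tuning the radius does not remove it. In our example, the tighter of the two relaxations has the larger prediction error, by a factor of order at least $\sqrt K$.

When $K<T^2$, our bounds on the sample size leave a gap of a factor $\log 2K$. We have also not determined whether solutions of the unrelaxed DRO problem can fail as in Theorem IV.4.
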